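# Nearly Minimax Estimation of Quantiles in Partially Ordered Finite Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

If nothing is known about the ordering of a finite population, simple random sampling with a suitable order statistic is a minimax invariant strategy for estimating a quantile. We consider populations whose values are known to respect an arbitrary partial order of the labels. Designs are non-sequential, and error is measured in ranks, at confidence level 95%.

Suppose that some design of expected size n, with arbitrary estimators, attains error e at all ranks within Ce of a given rank k. We prove that a randomly stratified sample of size at most Cn log²(2n), with its weighted sample quantile, then attains error Ce at k. Here C is an absolute constant. In the same sense, the minimax error is determined by the families of mutually incomparable sets of units that can be moved across these ranks. The neighborhood of k cannot be dropped in general, but it is unnecessary when at least 2Ce units are unconstrained and k is more than 2Ce from the extreme ranks. When one design must serve all ranks, a single logarithmic factor suffices, and it cannot be improved.

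**Keywords:** Auxiliary information, partial orders, rank loss, sampling strategies, stratification, weighted sample quantile

## 1. Introduction

This paper is about the use of prior information in estimating a quantile of a finite population. Malinovsky and Rinott (2011) measured the error of an estimate by the number of units between it and the target. They proved that simple random sampling, together with a suitable order statistic, is minimax among strategies of fixed sample size whose estimator is invariant under monotone transformations. Their proof averages over permutations of the labels, so it needs labels that carry no information. In most surveys the labels are informative, and statisticians stratify. We ask what can be achieved in that situation, and how much is lost by using a stratified sample and its weighted quantile.

Prior information that is invariant under monotone transformations concerns only the ordering of the values. Under a convexity condition it amounts to a partial order of the labels; see Remark 2.1. For example, the units may have been ranked within groups, or the measured variable may increase in several known auxiliary variables.

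Our main result, Theorem 4.2, holds for every partial order and every interval of ranks. Away from the ends of the interval, stratified sampling with the weighted sample quantile matches any non-sequential strategy, up to a constant factor in the error and a factor of order $\log^2 n$ in the sample size. The competing estimators need not be invariant, symmetric or linear. The bounds do not depend on the population size or on the order. Theorems 3.1 and 4.1 identify the attainable error with the combinatorial quantity (2).

The problem is local, which distinguishes it from the estimation of a total. Large parts of a population may be irrelevant to a given quantile, and whether a set of units is relevant cannot be decided one unit at a time. On a $p$-dimensional grid, for example, the minimax error at a rank $k\le N/2$ is $kn^{-1/2-1/(2p)}$ up to logarithmic factors, for the sample sizes in Corollary 4.2. The population size $N$ enters only through the logarithms.

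Some related work: minimax strategies for totals with auxiliary information are studied by Cheng and Li (1983), Gabler (1990), and Aronow and Lopatto (2026). Randomized integration of monotone functions on an interval or a cube is treated by Novak (1992), Papageorgiou (1993), and Basak et al. (2022). Goldstein et al. (2011) compare a stratification with its refinements. Mutually incomparable sets in partial orders are studied by Fox (2006) and Fox and Pham (2024).

Our lower bound uses the standard device of a prior with many independent components. The upper bound borrows the dual approach to partitions with few crossings from Chazelle and Welzl (1989), local radii from Mettu and Plaxton (2003), and hashing by random cuts from Indyk and Motwani (1998). The main new step turns a failure to stratify into a large family of incomparable sets that lies at the required rank and that the competing design tends to miss.

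Section 2 contains the definitions. Section 3 gives a lower bound for all strategies, and Section 4 shows that stratified sampling nearly attains it. In Section 5 we show that neither the neighborhood of the rank nor a logarithmic factor can be avoided.

## 2. Definitions and notations

The labels form the set $\mathcal N=\{1,\dots,N\}$, which carries a known partial order $\preceq$. The **parameter space** is
$$\Upsilon=\{x\in\mathbb R^N:\ x_i\text{ distinct, and } x_i<x_j\text{ whenever } i\prec j\}.$$
The **rank** of $a\in\mathbb R$ is $r_x(a)=\#\{i:x_i\le a\}$.

**Remark 2.1.** Every nonempty set of vectors with distinct coordinates that is invariant under increasing bijections of $\mathbb R$ and has convex closure is of this form. Indeed, it is a union of cones $\{x_{i_1}<\dots<x_{i_N}\}$. Its closure is therefore a convex polyhedral cone whose facets lie in hyperplanes $x_i=x_j$.

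A **design** is a probability distribution, not depending on $x$, of a sample $S\subseteq\mathcal N$. It has **size** $n$ if $E|S|\le n$. An **estimator** is any measurable, possibly randomized, real function of the data $\{(i,x_i):i\in S\}$. A **strategy** consists of one design and an estimator $t_k$ for each rank $k$ of interest. It is **$e$-accurate at $k$** if
$$P\big(|r_x(t_k)-k|>e\big)\le 1/20\qquad\text{for all }x\in\Upsilon. \tag{1}$$
The left side is the risk under the invariant rank loss of Malinovsky and Rinott (2011), with a step function for their $G$. For power losses see Remark 4.1.

Throughout, $n\ge1$ and $e\ge0$ are integers, and $K=\{k_-,\dots,k_+\}\subseteq\{1,\dots,N\}$ is an interval of ranks. Accuracy **on $K$** means accuracy at each $k\in K$. We write $K(k,e)$ for the set of ranks in $\{1,\dots,N\}$ within distance $e$ of $k$. The letters $c,C$ denote positive absolute constants that may change from line to line.

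For $V\subseteq\mathcal N$, let ${\downarrow}V$ be the set of units $\preceq$ some member of $V$, and define ${\uparrow}V$ dually. The set $V$ is a **down-set** if $V={\downarrow}V$. Its **hull** is ${\downarrow}V\cap{\uparrow}V$, and $V$ is **convex** if it equals its hull. Intersections of convex sets are convex. If a convex set is listed in an order compatible with $\preceq$, then its consecutive segments are convex.

Two sets are **incomparable** if no member of either is $\preceq$ a member of the other. Their hulls are then incomparable too. A **block system** is a family of pairwise incomparable nonempty convex sets, called blocks. Any union of its blocks is convex.

A set $V$ is **accessible** for $K$ if
$$|{\downarrow}V|\le k_+\qquad\text{and}\qquad|{\uparrow}V|\le N-k_-+1 .$$
This means that all its members have rank at most $k_+$ in some population, and all have rank at least $k_-$ in some population. Subsets of accessible sets are accessible. Let $\mathcal D_K$ be the family of down-sets $A$ with $k_--1\le|A|\le k_+$. For $A,A'\in\mathcal D_K$, the set $A\setminus A'$ is convex and accessible.

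Given nonnegative numbers $\pi_i$, put $\pi(B)=\sum_{i\in B}\pi_i$, and call $B$ **light** if $\pi(B)<1$. Define $w_K(n)\ge0$ by
$$w_K(n)^2=\min_{\pi:\ \pi(\mathcal N)\le n}\ \max_{\mathcal B}\ \sum_{B\in\mathcal B,\ B\text{ light}}|B|^2, \tag{2}$$
where $\mathcal B$ ranges over block systems with accessible union. The maximum is an integer, so the minimum is attained.

A **weighted design** attaches to the sampled units nonnegative integer weights that sum to $N$ and do not depend on $x$. Let $\hat T(A)$ be the total weight of the sampled units in $A$. The **weighted sample quantile** $\hat q_k$ is the smallest $a$ such that $\hat T(\{i:x_i\le a\})\ge k$. If $A_j$ is the set of the $j$ units with the smallest values, then
$$r_x(\hat q_k)\le j\iff \hat T(A_j)\ge k. \tag{3}$$
Each $A_j$ is a down-set, and each down-set is of this form for some $x\in\Upsilon$.

A **stratified design with $m$ strata** first chooses, possibly at random, a partition of $\mathcal N$ into at most $m$ strata. It then draws one unit uniformly from each stratum $Q$, independently, and gives it weight $|Q|$. Random strata go back to Rao et al. (1962). A uniformly random partition into equal strata yields simple random sampling. Given the partition,
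$$E\hat T(A)=|A|,\qquad \operatorname{Var}\hat T(A)=\sum_Q|Q\cap A|\,|Q\setminus A|. \tag{4}$$

We shall use the following consequence of the Berry–Esseen theorem. Let $Z$ be a sum of independent variables, each confined to an interval of length $b$, and let $\operatorname{Var}Z=\sigma^2>0$. Then
$$P(Z\in I)\le Cb/\sigma\quad\text{for every interval $I$ of length } b. \tag{5}$$

## 3. A lower bound for arbitrary strategies

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, if a strategy of size $n$ is $e$-accurate on $K$, then $w_K(10n)\le C_0e$.*

The interval $K$ may consist of a single rank. The next lemma explains the role of accessibility.

**Lemma 3.1.** *Let $V$ be convex and accessible, and let $1\le r\le|V|$ be an integer. There is a down-set $A_0$, disjoint from $V$, such that $A_0\cup V$ is a down-set and $|A_0|+r\in K$.*

*Proof.* By convexity, ${\downarrow}V\setminus V={\downarrow}V\setminus{\uparrow}V$. This is a down-set contained in the down-set $\mathcal N\setminus{\uparrow}V$. Pass from the first to the second through down-sets $A_0$, adding one unit at a time. For each of them, $A_0\cup V=A_0\cup{\downarrow}V$ is a down-set. The number $|A_0|+r$ starts at or below $k_+$ and ends at or above $k_-$. □

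Any distinct order-preserving values on $V$ can therefore be completed to a point of $\Upsilon$, by giving lower values to $A_0$ and higher values to the remaining units.

*Proof of Theorem 3.1.* Put $\pi_i=10P(i\in S)$. The sample meets a light set with probability less than $1/10$.

We first show that a light, convex, accessible set has at most $2e$ units. Otherwise there is such a set $B$ with exactly $2e+1$ units. Apply Lemma 3.1 with $r=e+1$, and let $k=|A_0|+r$. Give $A_0$ fixed values below $-1$, and give the units outside $A_0\cup B$ fixed values with minimum $0$. Place $B$ in $(-\varepsilon,0)$.

Now $|r_x(t_k)-k|\le e$ requires $t_k\in(-\varepsilon,0)$. On the event $S\cap B=\emptyset$, the distribution of $t_k$ does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ contradicts (1). If $A_0\cup B=\mathcal N$, use the interval $(1/\varepsilon,\infty)$ instead. This also proves the theorem for $e=0$.

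Let $e\ge1$, and consider a system of light blocks with accessible union $V$. Put $W=\sum|B|^2$ and $v=|V|$, so that $v\ge W/(2e)$. Suppose that $W>C_0^2e^2$, with $C_0$ large. Apply Lemma 3.1 with $r=\lceil v/2\rceil$, and let $k=|A_0|+r$.

Define a prior as follows. The units of $A_0$ have fixed negative values, and those outside $A_0\cup V$ have fixed values above $2$. For $i\in B$ put $x_i=U_B+\varepsilon_i$. Here the $U_B$ are independent and uniform on $(0,1)$, and the fixed numbers $\varepsilon_i\in(0,1/20)$ are distinct and order-preserving. Then $x\in\Upsilon$ almost surely.

For $a\in[1/4,3/4]$ we have $r_x(a)=|A_0|+\sum_B\xi_B(a)$, where $\xi_B(a)=\#\{i\in B:x_i\le a\}$. The variable $\xi_B(a)$ equals $0$ with probability at least $1/4$, and equals $|B|$ with probability at least $1/5$. Its variance is thus at least $|B|^2/20$.

By Markov's inequality, with probability at least $4/5$ the blocks missed by $S$ satisfy $\sum|B|^2\ge W/2$. Condition on such an $S$, on the $U_B$ of the blocks that it meets, and on $t_k$. The remaining $U_B$ are still independent and uniform. If $t_k\in[1/4,3/4]$, then (5) bounds the conditional probability of $|r_x(t_k)-k|\le e$ by $Ce/\sqrt W$.

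If $t_k\notin[1/4,3/4]$, then $|r_x(t_k)-k|\le e$ requires $r_x(1/4)\ge k-e$ or $r_x(3/4)\le k+e$. However,
$$Er_x(1/4)\le|A_0|+v/4,\qquad Er_x(3/4)\ge|A_0|+7v/10 .$$
For large $C_0$, each of these two events is a deviation of at least $v/10$ from the mean. By Chebyshev's inequality, each has probability at most $100W/v^2\le400e^2/W$.

Under the prior, the probability of $|r_x(t_k)-k|\le e$ is therefore at most $1/5+C/C_0+800/C_0^2$. For large $C_0$ this contradicts (1). □

## 4. Nearly minimax stratified strategies

### 4.1. Main results

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. For every partial order, interval $K$ and integer $n$, there is a stratified design with at most $C_1n\log^2(2n)$ strata under which $\hat q_k$ is $e$-accurate at $k$ whenever*
$$e\ge C_1w_K(n)\qquad\text{and}\qquad K(k,e)\subseteq K .$$
*If $K=\{1,\dots,N\}$, then $C_1n\log(2n)$ strata suffice.*

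The proof is deferred to Section 4.3. Applying it with $10n$ in place of $n$, and using Theorem 3.1, we obtain our main result.

**Theorem 4.2.** *There is an absolute integer constant $C_2$ such that the following holds for every partial order. If some strategy of size $n$ is $e$-accurate on an interval $K$, then there is a stratified design with at most $C_2n\log^2(2n)$ strata under which $\hat q_k$ is $C_2e$-accurate at every $k$ with $K(k,C_2e)\subseteq K$. If $K=\{1,\dots,N\}$, then $C_2n\log(2n)$ strata suffice.*

We take $C_2\ge C_0C_1$. For one quantile the theorem applies with $K=K(k,C_2e)$. The competing strategy is then required to work only in a neighborhood of $k$ whose width is proportional to its own error.

Even this requirement is unnecessary when enough units are **isolated**, that is, comparable with no other unit. Units with missing auxiliary data are of this kind.

**Corollary 4.1.** *Suppose that some strategy of size $n$ is $e$-accurate at the single rank $k$. Put $f=2C_2e$, and assume that $f<k\le N-f$ and that at least $f$ units are isolated. Set $f$ isolated units aside. There is a stratified design on the remaining units, with at most $C_2n\log^2(2n)$ strata, under which $\hat q_{k-f/2}$ is $f$-accurate at $k$ for the whole population.*

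*Proof.* A subset of the reduced population is accessible for $K'=\{k-f,\dots,k\}$ exactly when it is accessible for $\{k\}$ in the whole population. By Theorem 3.1, the reduced population therefore has $w_{K'}(10n)\le C_0e$. By Theorem 4.1, the rank of $\hat q_{k-f/2}$ in it lies in $K'$ with probability at least $19/20$. Restoring the $f$ units increases this rank by at most $f$. □

**Remark 4.1.** Similar conclusions hold for the loss $|r_x(t)-k|^\gamma$, with a further factor $\log(2N)$ in the sample size and constants depending on $\gamma>0$. In one direction, Markov's inequality converts a risk bound into (1). In the other, the median of an odd number $j$ of independent $e$-accurate estimates has risk at most $e^\gamma+N^\gamma2^j20^{-j/2}$.

### 4.2. Examples

**Example 4.1.** Suppose that no two units are comparable, that $n\le N/4$, and put $k'=\min(k,N+1-k)$. The sets accessible for $\{k\}$ are those with at most $k'$ units. Uniform $\pi$ gives
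$$w_{\{k\}}(n)^2\le k'\min(k',N/n).$$
For any $\pi$, at least half of the units have $\pi_i\le2n/N$. Grouping them into blocks of size $\min(k',\lfloor N/(4n)\rfloor)$ gives the reverse inequality up to a constant. For $k'\ge N/n$ we recover the error $\sqrt{k'N/n}$ of an order statistic under simple random sampling.

We next consider a variable that increases in each of $p$ auxiliary variables.

**Corollary 4.2.** *Let the labels form the grid $\{1,\dots,g\}^p$, $p\ge2$, ordered coordinatewise. There are positive constants $a_p,b_p$ such that, if $k\le N/2$ and $(\log 2N)^{b_p}\le n\le a_pk$, then the least $e$ for which a strategy of size $n$ is $e$-accurate at the single rank $k$ satisfies*
$$a_p\,k\,n^{-1/2-1/(2p)}\ \le\ e\ \le\ (\log 2N)^{b_p}\,k\,n^{-1/2-1/(2p)} .$$
*A stratified design with $\hat q_k$ attains the upper bound.*

The power of $n$ is familiar from stratified integration on a cube; compare Papageorgiou (1993). The local feature is the factor $k$ in place of $N$. The proof appears at the end of this section.

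### 4.3. Proofs

As in Woodruff (1952), we estimate a quantile by inverting estimated counts. The counts are controlled by the following proposition.

**Proposition 4.1.** *There is a stratified design with at most $Cn\log^2(2n)$ strata such that*
$$E\big|\hat T(A)-|A|\big|\le Cw_K(n)\qquad\text{for all }A\in\mathcal D_K. \tag{6}$$
*If $K=\{1,\dots,N\}$, then $Cn\log(2n)$ strata suffice.*

*Proof of Theorem 4.1.* By (3), the event $r_x(\hat q_k)>k+e$ is either impossible or equal to $\{\hat T(A_{k+e})<k\}$. The event $r_x(\hat q_k)<k-e$ is either impossible or equal to $\{\hat T(A_{k-e-1})\ge k\}$. Since $K(k,e)\subseteq K$, each requires an error of at least $e+1$ on a member of $\mathcal D_K$. For large $C_1$, (6) and Markov's inequality bound each probability by $1/40$. □

*Proof of Proposition 4.1.* Write $w=w_K(n)$ and $\ell=\log(2n)$, and fix a minimizer $\pi$ in (2).

If $w=0$, at most $n$ single units are accessible, and we make each of them a stratum. Every other unit belongs to all members of $\mathcal D_K$ or to none. Two further strata then give $\hat T(A)=|A|$ on $\mathcal D_K$. So assume $w\ge1$.

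By the minimax theorem for finite games, it suffices to treat a random $A$ with an arbitrary distribution $\mu$ on $\mathcal D_K$. We must find one partition, with the stated number of strata, for which the $\mu$-average of the left side of (6) is at most $Cw$. Define
$$h(i)=\mu(i\notin A),\qquad \eta(i)=h(i)(1-h(i)),\qquad d(i,j)=\mu\big(|A\cap\{i,j\}|=1\big).$$
Then $d$ is a pseudometric bounded by $1$, and $|h(i)-h(j)|\le d(i,j)$. Moreover,
$$d(i,j)=h(j)-h(i)\qquad\text{if } i\preceq j. \tag{7}$$
We shall group together units that are close in $d$. The main task is to show that few groups are needed.

*Step 1: units that are seldom in doubt.* Every convex accessible set $V$ satisfies
$$|V|\le2w(\pi(V)+1).$$
Otherwise it contains $\lfloor\pi(V)\rfloor+1$ disjoint convex segments of size $\lfloor w\rfloor+1$. One of them is light, contrary to (2).

Apply this inequality to $V=I\cap(A\setminus A')$, where $I$ is convex and $A,A'$ are independent with distribution $\mu$. Taking expectations gives
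$$\sum_{i\in I}\eta(i)\le2w\Big(\sum_{i\in I}\pi_i\eta(i)+1\Big). \tag{8}$$

Let $\tau$ be the power of $2$ in $(1/(8n),1/(4n)]$. Split $\mathcal N$ into the convex sets
$$R_0=\{h\le\tau\},\qquad R_1=\{h\ge1-\tau\},\qquad X=\{\tau<h<1-\tau\}.$$
Make $R_0$ and $R_1$ strata. By (8), $\sum_{R_0}\eta(i)\le3w$. The mean absolute error contributed by $R_0$ is thus at most $2E|R_0\setminus A|\le4\sum_{R_0}\eta(i)\le12w$. The same bound holds for $R_1$.

The set $X$ is covered by the convex sets $\{t<h\le2t\}$ and $\{t<1-h\le2t\}$, for $t=\tau,2\tau,\dots,1/4$. On such a set $I$ we have $t/2\le\eta\le2t$, so (8) gives $|I|\le8w\pi(I)+4w/t$. Summing,
$$|X|\le144nw. \tag{9}$$
If $|X|\le w$, we take $X$ as a third stratum and are done. Assume that $|X|>w$.

*Step 2: a random accessible slice.* There are a number $J\ge1$, a random convex accessible set $F$ and a random number $u$ such that
$$\frac{\delta}{2J}\le P\big(i\in F,\ u\le h(i)\le u+\delta\big)\le\frac{2\delta}J \tag{10}$$
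whenever $i\in X$ and $0<3\delta\le\min(h(i),1-h(i))$.

If $K=\{1,\dots,N\}$, take $F=\mathcal N$, $J=1$, and $u$ uniform on $[0,1]$.

Otherwise take $F=A\setminus A'$ as in Step 1, so that $P(i\in F)=\eta(i)$. Let $u$ be independent of $F$, with density $1/(Ju(1-u))$ on $[\tau/2,1-\tau/2]$. The normalizing constant satisfies $1\le J\le8\ell$. The interval $[h(i)-\delta,h(i)]$ lies in the support of $u$, and on it $u(1-u)/\eta(i)\in[2/3,4/3]$. This gives (10).

*Step 3: scales.* Put
$$M=\lceil520\,\ell\rceil,\qquad\lambda=MJw^2/n,\qquad\rho_s=\lambda/s^2 .$$
Here $s$ ranges over $1,2,4,\dots,s_*$, and $s_*$ is the largest power of $2$ not exceeding $w$. Let $B(i,\rho)=\{j\in X:d(i,j)\le\rho\}$. The *scale* $s(i)$ of $i\in X$ is the largest $s$ with $|B(i,\rho_s)|\ge s$. Let $X_s$ be the set of units of scale $s$, and let $\nu$ give mass $1/s(i)$ to each $i\in X$.

If $s\le w/\sqrt n$, then $\rho_s\ge1$ and $B(i,\rho_s)=X$. Hence every scale that occurs exceeds $w/(2\sqrt n)$. At most $3\ell$ scales occur, and by (9) they satisfy
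$$|X|/s\le288n^{3/2}\le\exp(9\ell). \tag{11}$$

For $i\in X_s$ with $s<s_*$, the maximality of $s$ gives
$$|B(i,\rho_s/4)|<2s. \tag{12}$$
If $j\in X_{s'}$ with $s'\ge4s$, then $B(j,\rho_{s'})$ is too large to fit inside this ball. Therefore
$$d(i,j)>\rho_s/4-\rho_{s'}\ge3\rho_s/16 . \tag{13}$$

For each $s$, choose a maximal set $Z_s\subseteq X_s$ of *centers* with mutual distances greater than $3\rho_s$. The balls $B(z,\rho_s)$, $z\in Z_s$, are disjoint, so $|Z_s|\le|X|/s$. We also have
$$|Z_s|\le\nu(X). \tag{14}$$
To see this, start from $y=z\in Z_s$. As long as $B(y,\rho_{s(y)})$ contains a unit of larger scale than $y$, move to that unit. The final ball has at least $s(y)$ units, all of scale at most $s(y)$, so its $\nu$-mass is at least $1$. It lies within distance $\rho_s(1+\frac14+\frac1{16}+\cdots)=4\rho_s/3$ of $z$. Different centers thus lead to disjoint balls, which proves (14).

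*Step 4: the bound $\nu(X)\le Cn$.* We construct a random block system that would violate (2) if $\nu(X)$ were large.

For $s<s_*$, put $\delta_s=\rho_s/32$ and
$$Y_s=\{i\in X_s:\min(h(i),1-h(i))>\rho_s/8\},\qquad Y_s^+=\{j\in X:d(j,Y_s)\le\delta_s\}.$$
Any two units with $h\le\rho_s/8$ are within distance $\rho_s/4$, and so are any two with $1-h\le\rho_s/8$. By (12), $|X_s\setminus Y_s|<4s$. Also $\nu(X_{s_*})\le288n$ by (9). It therefore suffices to show that
$$\sum_{s\in\Sigma}|Y_s|/s\le Cn, \tag{15}$$
where $\Sigma$ consists of the scales $s<s_*$ for which $Y_s\ne\emptyset$ and $\log_2s$ has a prescribed parity.

For $s\in\Sigma$ we have $\rho_s<4$, and (10) applies with $\delta=\delta_s$ to every unit of $Y_s^+$. By (13), the sets $Y_s^+$, $s\in\Sigma$, are disjoint.

For each $s\in\Sigma$, draw $\lceil36\ell/\rho_s\rceil$ down-sets from $\mu$, independently of each other and of $(F,u)$. Let $H_s(i)$ count those that omit $i$, and let $D_s(i,j)$ count those that contain exactly one of $i$ and $j$. Call the classes of the relation $D_s=0$ on $X$ *atoms*. Atoms are convex, and
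$$D_s(i,j)=H_s(j)-H_s(i)\qquad\text{if } i\preceq j. \tag{16}$$

Call $i\in Y_s$ *good* if both of the following hold:

(a) its atom has at most $12s$ units;

(b) $D_s(i,z)<M/2$ for every $z\in Z_s$ with $d(i,z)\le4\rho_s$.

By (11) and (12), the expected size of the atom of $i$ is at most $2s+|X|\exp(-9\ell)\le3s$. So (a) fails with probability at most $1/4$. In (b), each $D_s(i,z)$ is binomial with mean at most $144\ell+16\le168\ell$. Hence
$$P(D_s(i,z)\ge M/2)\le2^{-M/2}E\,2^{D_s(i,z)}\le2^{-M/2}\exp(168\ell)\le\exp(-12\ell).$$
There are at most $\exp(9\ell)$ centers, so (b) fails with probability at most $1/8$. Thus $i$ is good with probability at least $1/2$.

Let $\zeta$ be an independent uniform residue modulo $M$. Call $j\in Y_s^+$ *active* if
$$j\in F,\qquad u\le h(j)\le u+\delta_s,\qquad H_s(j)\equiv\zeta\pmod M .$$
Put $p_s=\delta_s/(JM)$. By (10), given the drawn down-sets, $j$ is active with probability between $p_s/2$ and $2p_s$. *Select* the good active units of each $Y_s$, and group them by scale and atom.

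We claim that different groups are incomparable. Suppose that $i\preceq j$ are both selected, and let $s$ be the smaller of their scales. By (7), $d(i,j)\le\delta_s$, so (13) forces the two scales to be equal. Some center $z\in Z_s$ is within $3\rho_s$ of $i$, and hence within $4\rho_s$ of $j$. Property (b) gives $D_s(i,j)<M$. By (16), $D_s(i,j)$ is divisible by $M$. It is therefore zero, and $i$ and $j$ belong to the same group.

Replace each group by its hull. The hulls form a block system contained in $F$. A hull of scale $s$ lies in one atom, so it has at most $12s$ units. By (7) and convexity, all its units belong to $Y_s^+$ and are active. If $V_s$ is the union of the hulls of scale $s$, then
$$E|V_s|\ge p_s|Y_s|/4,\qquad E\pi(V_s)\le2p_s\pi(Y_s^+).$$

Merge the hulls of scale $s$ successively into blocks with between $s$ and $13s$ units, discarding a remainder of fewer than $s$ units. This produces at least $(|V_s|-s)/(13s)$ blocks, of which at most $\pi(V_s)$ fail to be light. Applying (2) to the blocks of all scales together gives
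$$w^2\ge\sum_{s\in\Sigma}s^2\Big(\frac{|V_s|-s}{13s}-\pi(V_s)\Big).$$
Take expectations, and use $s^2p_s=w^2/(32n)$, $\sum_{s\in\Sigma}s^2\le w^2$, and the disjointness of the $Y_s^+$. We obtain
$$2w^2\ge\frac{w^2}{32n}\Big(\frac1{52}\sum_{s\in\Sigma}\frac{|Y_s|}s-2n\Big).$$
This is (15), and so $\nu(X)\le Cn$.

*Step 5: the strata.* Assign each unit of $X_s$ to a center in $Z_s$ within distance $3\rho_s$. Put $\theta=1/(MJ)$. Divide the units assigned to each center into strata of size $\lceil\theta s\rceil$, with at most one smaller stratum. By (14), the number of strata in $X$ is at most
$$\sum_s\Big(|Z_s|+\frac{|X_s|}{\theta s}\Big)\le(3\ell+MJ)\,\nu(X)\le CnJ\ell .$$
By Step 2, this is the required bound in both cases.

A stratum of scale $s$ has diameter at most $6\rho_s$, and each of its units shares it with fewer than $\theta s$ others. By (4), the $\mu$-average of the variance contributed by these strata is
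$$\sum_Q\sum_{\{i,j\}\subseteq Q}d(i,j)\le\sum_s|X_s|\,\frac{\theta s}2\,6\rho_s=3\theta\lambda\,\nu(X)\le Cw^2 .$$
Their mean absolute error is thus at most $Cw$. Adding the contributions of $R_0$ and $R_1$ completes the proof. □

*Proof of Corollary 4.2.* In this proof constants may depend on $p$.

For the lower bound, put $t=\lceil\frac34k^{1/p}\rceil$ and $R=\{t+1,\dots,\lfloor k^{1/p}\rfloor\}^p$. Then $|{\downarrow}R|\le k$. Since $N\ge2k$, we also have $|{\uparrow}R|\le N-tg^{p-1}\le N-k$. So $R$ is accessible for $\{k\}$.

Let $m=\lceil(20n)^{1/p}\rceil$. For small $a_p$, the cube $R$ contains an array of $m^p$ equal subcubes, each with at least $ck/n$ units. If $\pi(\mathcal N)\le10n$, at least half of them are light. Subcubes whose array indices have a given sum form a block system, and there are at most $pm$ such sums. Hence
$$w_{\{k\}}(10n)^2\ge c\,m^{p-1}(k/n)^2\ge c\,k^2n^{-1-1/p},$$
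and Theorem 3.1 applies.

For the upper bound, take $K=\{1,\dots,2k\}$. The coordinates of an accessible unit have product at most $2k$. Such units are therefore covered by at most $\Lambda=(\log_22g)^p$ dyadic boxes $\prod_a[2^{j_a},2^{j_a+1})$, each with at most $2k$ units. Spread mass $n'$ uniformly over these boxes. Every light accessible block then has fewer than $2k\Lambda/n'$ units.

Let $P_a$ denote projection along the $a$-th axis. Incomparable sets have disjoint images under $P_a$. The inequality $|B|^{p-1}\le\prod_a|P_aB|$ of Loomis and Whitney (1949), together with Hölder's inequality, gives for each box $R$ and each block system
$$\sum_B|B\cap R|^{1-1/p}\le\prod_a|P_aR|^{1/p}=|R|^{1-1/p}.$$
Summing over the boxes gives $\sum_B|B|^{1-1/p}\le\Lambda(2k)^{1-1/p}$ for accessible systems. Consequently
$$w_K(n')^2\le(2k\Lambda/n')^{1+1/p}\,\Lambda(2k)^{1-1/p}\le4\Lambda^3k^2(n')^{-1-1/p}.$$
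Apply Theorem 4.1 with $n'=\lfloor n/(C_1\log^2(2n))\rfloor$. For large $b_p$ the resulting $e$ is at most $k$, so $K(k,e)\subseteq K$. □

## 5. Limits of stratification

### 5.1. A single rank, and the logarithmic factor

The neighborhood of $k$ cannot be omitted from Theorem 4.2. At a single rank, every weighted sample quantile may be far from minimax.

**Proposition 5.1.** *For every integer $M\ge1$ there are a partial order on $N=6M+4$ units and a rank $k$ with the following properties. A strategy of size $4$ is $1$-accurate at $k$. If $\hat q_k$ is $e$-accurate at $k$ under any weighted design of size $m$, then $e+1\ge4M/(5m)$.*

The next theorem shows that the factor $\log(2n)$ for the full range of ranks has the right order.

**Theorem 5.1.** *For infinitely many $n$ there is a partial order with the following properties.*

*(a) Under some design of size $n$, the ordinary sample quantiles are $e$-accurate at all ranks, with $e\le CN/\sqrt{n\log n}$.*

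*(b) If $\hat q_k$ is $e$-accurate at every rank $k$ under a stratified design with $m\le n^2$ strata, then $e\ge cN/\sqrt m$.*

Thus stratification needs at least of order $n\log n$ observations to come within a constant factor of the error in (a). For general intervals $K$ we do not know whether the second logarithm in Theorem 4.2 is needed. Our proof establishes the existence of the strata, with large constants, and does not give an efficient way to compute them.

### 5.2. Proofs

*Proof of Proposition 5.1.* Take four units $1,2,3,4$ and six further sets of $M$ units each. Place $U_{12}$ above $1$ and $2$, and $U_{34}$ above $3$ and $4$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, place $L_{ij}$ below $i$ and $j$. Consider the order generated by these relations. Let $L=\bigcup L_{ij}$ and $k=4M+2$.

The estimator $\min\{\max(x_1,x_2),\max(x_3,x_4)\}$ lies above all values in $L$ and below all values in $U_{12}\cup U_{34}$. Its rank is therefore $k$ or $k+1$.

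For the second assertion we may assume $e<M$. Choose $R_1\subseteq U_{12}$ and $R_2\subseteq U_{34}$ of size $e$, and $R_3\subseteq L_{24}$ and $R_4\subseteq L_{13}$ of size $e+1$. By averaging, this can be done so that $S$ meets their union with probability at most $(e+1)m/M$. The down-sets
$$G_1=L\cup\{1,2\}\cup R_1,\qquad G_2=L\cup\{3,4\}\cup R_2$$
have size $k+e$. The down-sets
$$G_3=(L\setminus R_3)\cup\{1,3\},\qquad G_4=(L\setminus R_4)\cup\{2,4\}$$
have size $k-e-1$. By (1) and (3), with probability at least $4/5$ we have $\hat T(G_1),\hat T(G_2)\ge k$ and $\hat T(G_3),\hat T(G_4)<k$. But if $S$ misses all the $R_i$, then $\hat T(G_1)+\hat T(G_2)=\hat T(G_3)+\hat T(G_4)$. Hence $(e+1)m/M\ge4/5$. □

*Proof of Theorem 5.1.* Fix a small $\beta\in(0,1/16]$, let $d$ be large, and put $L=\lfloor\beta d\rfloor$. For each $J\subseteq\{1,\dots,d\}$ with $|J|=l\le L$, take $\lceil\binom dL/\binom dl\rceil$ copies of $\mathbb F_2^d$, called *sheets* of level $l$. Each level has between $\binom dL$ and $2\binom dL$ sheets. Let $\sigma$ be the total number of sheets, so that $N=\sigma2^d$.

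Write a unit as $(J,z)$, suppressing the index of its copy. Set $(J,z)\prec(J',z')$ if $J\subsetneq J'$ and $z,z'$ agree outside $J'$.

Let $D=\sum_{l\le L}\binom dl$. Choose the integer $\kappa$ with $2D\le2^\kappa<4D$, and put $n=\sigma2^\kappa\le8(d+1)D^2$. We fix $\beta$ so small that $\log(n^2)\le d/256$ for all large $d$.

(a) We use a randomized orthogonal array; compare Owen (1992). Let $\Gamma$ be a uniformly random $\kappa$-dimensional subspace of $\mathbb F_2^d$, conditioned on $\Gamma^\perp$ containing no nonzero vector of Hamming weight at most $L$. The conditioning event has probability at least $1/2$. Hence $P(\xi\in\Gamma^\perp)\le2^{1-\kappa}$ for every $\xi\neq0$. Given $\Gamma$, sample an independent uniform coset of $\Gamma$ in each sheet, and give every sampled unit weight $N/n$.

Let $A$ be a down-set. Let $f$ be its indicator on one sheet, with Fourier coefficients $\hat f(\xi)=E_zf(z)(-1)^{\xi\cdot z}$. The average of $f$ over a uniform coset has mean $\hat f(0)$ and variance $\sum_{0\ne\xi\in\Gamma^\perp}\hat f(\xi)^2$. Thus $\hat T(A)$ is unbiased, and
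$$\operatorname{Var}\hat T(A)\le4^d\,2^{1-\kappa}\sum_{\text{sheets}}\ \sum_{|\xi|>L}\hat f(\xi)^2 . \tag{17}$$

Let $\alpha_l$ be the fraction of level $l$ that lies in $A$, and let $\alpha_{L+1}=0$. Choose a uniform unit $(J,z)$ of level $l$ and a uniform coordinate $a$. Let $z^a$ be $z$ with coordinate $a$ flipped.

If $l<L$, choose $J'\supseteq J\cup\{a\}$ of size $l+1$, and one of its copies, uniformly. By symmetry, $(J',z)$ is uniform on level $l+1$. It lies above both $(J,z)$ and $(J,z^a)$. Hence $Ef(z)f(z^a)\ge\alpha_{l+1}$, which also holds for $l=L$. By Parseval's identity,
$$E\sum_\xi\frac{2|\xi|}d\,\hat f(\xi)^2=E\big[f(z)-f(z)f(z^a)\big]\le\alpha_l-\alpha_{l+1},$$
where the first expectation is over the sheets of level $l$.

These bounds telescope over $l$. The double sum in (17) is therefore at most $\binom dL/\beta\le\sigma/(\beta^2d)$, and
$$\operatorname{Var}\hat T(A)\le\frac{2N^2}{\beta^2dn}\le\frac{CN^2}{n\log n}.$$
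Part (a) follows from (3), as in the proof of Theorem 4.1.

(b) By (3), accuracy at the ranks $|A|-e$ and $|A|+e+1$, when these ranks exist, implies
$$P\big(\big|\hat T(A)-|A|\big|>e\big)\le1/10$$
for every down-set $A$. Apply this to the down-sets $G_a=\{(J,z):a\notin J,\ z_a=0\}$. By averaging over the design, we can fix a partition such that, for more than half of the coordinates $a$,
$$P\big(\big|\hat T(G_a)-|G_a|\big|>e\big)\le1/5 . \tag{18}$$

Let $(J,z)$ be a uniform unit, and let $Q$ be its stratum. The bits $z_a$ are independent, so their mutual informations with $Q$ sum to at most $\log m\le d/256$. Hence some $a$ satisfies both (18) and $I(z_a;Q)\le1/128$.

Put $p_Q=|Q\cap G_a|/|Q|$. Pinsker's inequality and $P(a\in J)\le\beta$ give
$$E|p_Q-1/2|\le\beta+\sqrt{I(z_a;Q)/2}\le1/8 .$$
The strata with $p_Q\in[1/4,3/4]$ therefore contain at least $N/2$ units, and they satisfy $\sum|Q|^2\ge N^2/(4m)$.

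None of these strata has more than $2e$ units. Otherwise, conditioning on the draws from all other strata would make the probability in (18) at least $1/4$. We can therefore apply (5) to their total contribution, conditionally on the remaining draws. Together with (18), this gives $4/5\le Ce\sqrt m/N$. □
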